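# Intrinsic Complexity and Uniform Scaling Laws: From the Volume Term to the Boundary Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic complexity of a random field is the number of Karhunen–Loève terms needed to reach a relative error $\epsilon$. We study it for stationary fields on Lipschitz domains when $\epsilon$ and the correlation length $\sigma$ vary independently. For a class of spectral densities containing the Matérn and Gaussian models, we determine the excess of the complexity over the Szegő volume term, up to constants, for all $\sigma$ and $\epsilon$. This gives a necessary and sufficient condition for the Szegő law. For rapidly decaying spectra and $\epsilon\to0$, we find the exact boundary correction throughout the range where that law holds.

## 1. Introduction

Let $a(x,\omega)$ be a centered random field on a bounded domain $D\subset\mathbb R^d$ with covariance $f((x-y)/\sigma)$. Its intrinsic complexity $\underline N^\epsilon$ is the least length of a sum $\sum\phi_j(x)Y_j(\omega)$ that approximates $a$ with relative root mean square error $\epsilon$. Bryson, Zhao and Zhong [3] proved $\underline N^\epsilon\ge c\sigma^{-d}$ and the upper bounds
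$$
C\sigma^{-d(1+\frac{d}{2(p-d)})}\quad(f\in H^p,\ p>d),\qquad C\sigma^{-d}|\log\sigma|^d\quad(f\text{ analytic}),
$$
with constants depending on $\epsilon$.

More is known when one parameter is frozen. For fixed $\epsilon$, Szegő's theorem [6, 10] gives $\underline N^\epsilon\sim W$, where $W$ is an explicit volume term of order $\sigma^{-d}$. The trace formulas of Widom and Sobolev [12, 8] supply a surface correction. For fixed $\sigma$, eigenvalue asymptotics go back to Widom [11]. These results leave open how small $\epsilon$ may be for a given $\sigma$, and how large the error in $W$ then is.

We answer both questions in Theorem 3.1. For example, for the Gaussian covariance, $\underline N^\epsilon\sim W$ holds if and only if $\sigma^2\log(1/\epsilon)\to0$. In this range, as $\epsilon\to0$, the excess $\underline N^\epsilon-W$ is asymptotic to an explicit multiple of $|\partial D|\sigma^{1-d}|\log\epsilon|^{(d+1)/2}$. Under the hypotheses of [3] alone, we also give upper bounds with optimal exponents in both parameters.

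Section 2 fixes the setting. Section 3 states the scaling laws and reduces them to a trace estimate, which is proved in Section 4. Section 5 contains examples.

## 2. Mathematical Formulation

Throughout, $D$ is a bounded Lipschitz domain with inner normal $\nu$ and surface measure $dS$ (counting measure if $d=1$). We take $0<\sigma\le1$ and $0<\epsilon\le\frac12$, and put $L=\log(1/\epsilon)$. The constants $c,C$ and those in $\asymp$ depend only on $f$ and $D$, unless a subscript indicates otherwise. We write $B_r$ for the ball of radius $r$ about the origin, $e_\xi(x)=e^{2\pi ix\cdot\xi}$, and $\hat u(\xi)=\int u\,\overline{e_\xi}$.

We assume that $f$ is continuous and $f(0)=1$, so $f=\int e_\xi\,d\mu(\xi)$ for a probability measure $\mu$. The covariance operator on $L^2(D)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with sum $|D|$.

**Definition 2.1.** $N=\underline N^\epsilon$ is the least integer with $\sum_{j>N}\lambda_j\le\epsilon^2|D|$. The *degree* $n=n(\sigma,\epsilon)$ is the least positive integer with
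$$\int\min\Big(1,\frac{|\xi|}{\sigma n}\Big)^{2n}d\mu(\xi)\le\epsilon^2 .$$

The main theorem uses the following hypotheses. Neither requires isotropy.

**(H1)** $\mu$ has an even density $s=e^{-U}$ with $U\in C^1(\mathbb R^d\setminus\{0\})$. There are a constant $A$ and a nondecreasing function $k>0$ with $\sup k>d$ such that
$$k(2r)\le Ak(r),\qquad k(|\xi|)\le\xi\cdot\nabla U(\xi)\le|\xi||\nabla U(\xi)|\le Ak(|\xi|).$$

**(H2)** For some $\beta>0$, the function $k(r)/r^\beta$ is nondecreasing on $[1,\infty)$.

Thus $k$ is the local decay exponent of $s$. We include the origin in all superlevel sets of $s$.

**Definition 2.2.** Under (H1), choose $s_\epsilon$ so that $\Omega_\epsilon=\{s>s_\epsilon\}$ has $\mu(\Omega_\epsilon^c)=\epsilon^2$. Let $B_{r_\epsilon}$ be the largest centered ball in $\Omega_\epsilon$. Put
$$R=r_\epsilon/\sigma,\qquad \kappa=k(r_\epsilon),\qquad W=\sigma^{-d}|D||\Omega_\epsilon|,$$
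$$S=\frac{\sigma^{1-d}}{4\pi^2}\int_{\partial D}\int_{\Omega_\epsilon^c}\int_{\mathbb R}\log_+\frac{s(\xi+t\nu)}{s_\epsilon}\,\frac{dt}{t^2}\,d\xi\,dS .$$

The oscillation of $U$ on $|\xi|=r$ is at most $\pi Ak(r)$. Hence, with $A_1=e^{\pi A}$,
$$s(\xi)\le s(\zeta)\quad\text{if }|\xi|\ge A_1|\zeta|.\tag{2.1}$$
It follows that $r_\epsilon\ge r_{1/2}>0$ and $\Omega_\epsilon\subset B_{A_1r_\epsilon}$. In particular $R,\kappa\ge c$ and $W\asymp R^d$. Since $\sup k>d$, we have $s(M\xi)\le M^{-d-c}s(\xi)$ for $M\ge1$ and $|\xi|\ge C$. So there is a constant $M_0\ge K:=2A_1$ with
$$\mu(|\xi|>M_0r_\epsilon)\le\epsilon^2/2.\tag{2.2}$$

**Definition 2.3.** Fix a small constant $v_0>0$. An *admissible symbol* is a function
$$b(\xi)=e^{\kappa g(\xi)}=e^{v\kappa}s(r_\epsilon\xi)/s_\epsilon,\qquad|v|\le v_0 .$$
We write $\Omega=\{b>1\}$ and $\mathsf t(\xi)=\operatorname{dist}(\xi,\partial\Omega)$.

By (H1), $|\xi||\nabla g|\le C_M$ for $|\xi|\le M$. Also $-\xi\cdot\nabla g$ is at least $c_M$ for $|\xi|\ge1/M$, and at least $1$ for $|\xi|\ge1$. Integrating these bounds and using the decay of $s$ just noted, we obtain
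$$
\begin{gathered}
B_{1/2}\subset\Omega\subset B_K,\qquad g\ge c\text{ on }B_{1/4},\qquad e^{-C\kappa}\le\int_{\Omega^c}b\le C,\\
g\le C\log(K/|\xi|)\text{ on }B_K,\qquad g\le\log(K/|\xi|)\text{ off }B_K,\\
|g|\le C\mathsf t\text{ where }\mathsf t\le\tfrac14,\qquad|\{\mathsf t\le h\}|\le Ch\quad(h\le1).
\end{gathered}\tag{2.3}
$$
Every sequence of such $g$ has a subsequence converging locally uniformly off the origin. We write $g\to g_\infty$ for this convergence. The limit is strictly decreasing on rays, so its zero set is null.

Define
$$\tau_\nu[h](\xi)=\frac1{4\pi^2}\int_{\mathbb R}h_+(\xi+t\nu)\frac{dt}{t^2},\qquad\mathcal S(g)=\int_{\partial D}\int_{\{g<0\}}\tau_\nu[g]\,d\xi\,dS.$$
For $v=0$ we have $S=\kappa R^{d-1}\mathcal S(g)$. By the last line of (2.3), the range $|t|<\rho$ contributes $O(\rho)$ to $\mathcal S(g)$. Dominated convergence applies to the rest, so
$$g\to g_\infty\quad\Longrightarrow\quad\mathcal S(g)\to\mathcal S(g_\infty)\in(0,\infty).\tag{2.4}$$

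Finally, under (H1) and (H2),
$$\sup_{B_r}U\le C+Ck(r),\qquad\kappa\asymp L,\qquad\int b\le e^{C\kappa}.\tag{2.5}$$
The first bound follows by integration along rays, and it gives $\epsilon^2\ge e^{-C\kappa}$. The remaining claims follow from (2.3) and the identity $\epsilon^2\int b=\int_{\Omega^c}b$ for $v=0$.

## 3. Uniform Scaling Laws for the Intrinsic Complexity

### 3.1. The Excess over the Volume Term

**Theorem 3.1.** *Assume (H1). In the limits below, $\sigma$ and $\epsilon$ may vary together in any way.*

1. *For all $0<\sigma\le1$ and $0<\epsilon\le\frac12$,*
$$\underline N^\epsilon-W\asymp\begin{cases}\kappa R^{d-1},&\kappa\le R,\\ n^d,&\kappa\ge R.\end{cases}$$
*Moreover, $\underline N^\epsilon/W\to1$ if and only if $\kappa/R\to0$.*
2. *If (H2) holds, $\epsilon\to0$ and $L/R\to0$, then*
$$\underline N^\epsilon=W+(1+o(1))\,S .$$
3. *If (H2) holds and $L/R\to\infty$, then*
$$\underline N^\epsilon\sim\frac1{d!}\Big(\frac{L}{\log(L/R)}\Big)^d .$$

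**Remark 3.1.** Parts 1 and 2 are the main contribution. The closest earlier result is Sobolev's two-term trace formula [8, Theorem 2.3] for smooth symbols on piecewise $C^1$ domains. It allows the test function $\min(\cdot,1)$ used below. However, it is uniform only over symbols obeying fixed bounds, and our symbols become unbounded as $\epsilon\to0$. Formally, $S$ is the large-symbol limit of Widom's coefficient [12].

Estimates uniform in the threshold are known when the symbol is an indicator function, by work of Kulikov and Dam Larsen [7] and of Azimifard, Hughes, Israel and Mayeli [1]. Those estimates hold up to constants, and the boundary term has a different order. Part 3 is a two-parameter counterpart of Widom's result for rapidly decaying symbols on an interval [11, II]; compare also [7, (1.8)].

**Remark 3.2.** When $\kappa\asymp R$, or when (H2) fails, we determine the order of the excess but not its constant.

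### 3.2. Lower and Upper Bounds Using Polynomials

Polynomial approximation is the standard source of upper bounds and is the method of [3]. We apply it to each plane wave separately. By Taylor's formula, on a ball of radius $\rho$ there is a polynomial $p$ of degree less than $j$ with
$$|e_\xi-p|\le(2\pi e\rho|\xi|/j)^j.\tag{3.1}$$
By the optimality of the Karhunen–Loève expansion, every finite-dimensional $V\subset L^2(D)$ satisfies
$$\sum_{i>\dim V}\lambda_i\le\int\operatorname{dist}(e_{\xi/\sigma},V)^2\,d\mu(\xi).\tag{3.2}$$
Let $J_j=\binom{j+d}{d}$.

**Lemma 3.1.** *If $\mu$ has density $s$, then for integers $j\ge1$ and $0<r\le j$,*
$$\lambda_{J_j}\ge(cr/j)^{2j}(\sigma r)^d\inf_{B_{\sigma r}}s.$$

*Proof.* After a translation, $D\supset[-\rho,\rho]^d$ with $\rho\le1/(2\pi)$. With $\operatorname{sinc}t=\sin t/t$, let
$$\hat\vartheta(\xi)=\prod_i\operatorname{sinc}\big(2\pi\rho\xi_i/(j+1)\big)^{j+1}.$$
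Then $\vartheta$ is supported in this cube, $\hat\vartheta\ge c^j$ on $B_j$, and $\|\xi^\alpha\hat\vartheta\|_2\le C^jj^{|\alpha|}$ for $|\alpha|\le j$.

Consider the $J_j$-dimensional space of $u\in L^2(D)$ with $\hat u=p\hat\vartheta$, where $p=\sum_{|\alpha|\le j}c_\alpha(\xi/r)^\alpha$. Expansion in Legendre polynomials on a cube inscribed in $B_r$ gives $\sum|c_\alpha|\le C^jr^{-d/2}\|p\|_{L^2(B_r)}$. Hence
$$\|u\|_2\le(Cj/r)^jr^{-d/2}\|\hat u\|_{L^2(B_r)}.$$
The covariance operator has quadratic form $\int\sigma^ds(\sigma\xi)|\hat u|^2d\xi$, so the min–max principle gives the claim. ∎

**Theorem 3.2.** *For every $f$ we have $\underline N^\epsilon\le Cn^d$. Moreover:*

1. *If $f\in H^p(\mathbb R^d)$ with $p>d/2$, then $\underline N^\epsilon\le C\sigma^{-d}\epsilon^{-4d/(2p-d)}$.*
2. *If $f$ is analytic, then $\underline N^\epsilon\le C\sigma^{-d}L^d$.*
3. *Under (H1), $\underline N^\epsilon\asymp n^d$ and $n\le C(R+\kappa)$.*

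*Proof.* The first bound follows from (3.1) and (3.2) with $j=\lceil Cn\rceil$.

1) Put $q=p-d/2$. By Cauchy–Schwarz, $\mu(|\xi|>r)\le Cr^{-q}$. The integral in Definition 2.1 is therefore at most $C(\sigma n)^{-q}$ for $n\ge q$.

2) Analyticity at the origin gives $\mu$ an exponential moment. The same integral is then at most $4^{-n}+Ce^{-c\sigma n}$.

3) Let $n'=\lceil C'(R+\kappa)\rceil$ with $C'$ large, and take $v=0$. By (2.3),
$$\int_{B_{M_0}}(R|\xi|/n')^{2n'}b\le C(M_0/C')^{2n'}\le\tfrac12\int_{\Omega^c}b.$$
Together with (2.2), this gives $n\le n'$.

For the lower bound we use Berezin's inequality $N\ge W$ [2], which is also immediate from (3.3), (3.4) and (4.5) below. Let $j$ be the least integer with $J_j>N$ and $j\ge M_0R$. Then $j^d\le CN$ and $\lambda_{J_j}\le\epsilon^2|D|$. Lemma 3.1 with $r=|\xi|/(\sigma A_1)$ and (2.1) give
$$s(\xi)\le\epsilon^2|\xi|^{-d}(C\sigma j/|\xi|)^{2j},\qquad|\xi|\le\sigma j.$$
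For $n'=\lceil C'j\rceil$, the integral of $(|\xi|/\sigma n')^{2n'}s$ over this ball is thus at most $\epsilon^2/2$. By (2.2), $n\le n'$. ∎

### 3.3. Reduction to a Trace Estimate

Let $G=RD$. For admissible $b$, let $T$ be the trace class operator on $L^2(G)$ with quadratic form $\int b|\hat u|^2$. Put
$$F=\min(T,1),\qquad\varrho_0=\int\min(b,1),\qquad\Delta(b)=\operatorname{Tr}F-|G|\varrho_0 .$$
Operators on $L^2(G)$ are extended by zero to $L^2(\mathbb R^d)$. Section 4 proves the following.

**Proposition 3.1.** *For admissible symbols:*

(a) $\Delta(b)\ge c\min(\kappa,R)R^{d-1}$.

(b) $\Delta(b)\le C\kappa R^{d-1}$ *if* $\kappa\le R$.

(c) *If $\kappa\to\infty$, $\kappa/R\to0$, $g\to g_\infty$ and $\int b\le e^{C\kappa}$, then $\Delta(b)/(\kappa R^{d-1})\to\mathcal S(g_\infty)$.*

*Proof of Theorem 3.1.* Take $b$ with $v=0$. By dilation, $T$ has eigenvalues $\lambda_j'=\lambda_j/(\sigma^ds_\epsilon)$. Consider the concave function
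$$\Phi(t)=\sum_j\min(t\lambda'_j,1)-t\epsilon^2\operatorname{Tr}T,\qquad t>0.$$
The definition of $N$ gives $\Phi\le N$ and $\Phi(1/\lambda'_N)>N-1$. Thus
$$\sup\Phi\le N\le\sup\Phi+1.\tag{3.3}$$
Since $W=|G||\Omega|$ and $\epsilon^2\operatorname{Tr}T=|G|\int_{\Omega^c}b$,
$$\Phi(t)=W+\Delta(tb)-|G|\int_{\Omega\triangle\{tb>1\}}|tb-1|.\tag{3.4}$$

Fix $0<v\le v_0$. The sets $\{0<\pm g<v/2\}$ have measure at least $c_v$. Hence the term subtracted in (3.4) is at least $c_vR^d$ at $t=e^{\pm v\kappa}$. If $\kappa/R$ is small in terms of $v$, Proposition 3.1(a) and (b) give $\Phi(e^{\pm v\kappa})<W\le\Phi(1)$. By concavity, the supremum of $\Phi$ is then attained between these two points, and
$$\Delta(b)\le N-W\le1+\sup_{|v'|\le v}\Delta(e^{v'\kappa}b).\tag{3.5}$$
The left inequality holds for all values of $\kappa/R$.

1) For small $\kappa/R$, use (3.5) with $v=v_0$. For $\kappa/R\ge c$, Proposition 3.1(a) gives $N-W\ge cR^d\ge cW$. Therefore $N-W\asymp N\asymp n^d$. When also $\kappa\le R$, this is of order $R^d$ by Theorem 3.2. The criterion for $N/W\to1$ follows.

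2) It suffices to consider subsequences with $g\to g_\infty$. Let $v\to0$ so slowly that (3.5) holds, and apply (2.4), (2.5) and Proposition 3.1(c).

3) Put $X=\log(L/R)$, fix $0<\eta<1$, and let $j_\pm=\lceil(1\pm\eta)L/X\rceil$. Then $j_\pm\to\infty$ and $\log(j_\pm/R)\sim X$. By (2.2), (3.1) and (3.2), eventually
$$\sum_{i>J_{j_+}}\lambda_i\le|D|\big(\epsilon^2/2+(CR/j_+)^{2j_+}\big)\le\epsilon^2|D|.$$
Next, (H2) and (2.5) give $U\le C+CX^{-\beta}\kappa=o(L)$ on $B_{r_\epsilon/X}$. Lemma 3.1 with $r=R/X$ yields
$$\lambda_{J_{j_-}}\ge e^{-2(1-\eta+o(1))L}>\epsilon^2|D|.$$
So $J_{j_-}\le N\le J_{j_+}$. Let $\eta\to0$. ∎

## 4. The Boundary Layer

The excess $\Delta$ comes from a layer of width about $\kappa$ along $\partial G$. In this layer, a wave of frequency $\xi\notin\Omega$ must be retained up to depth $\kappa\tau_\nu[g](\xi)$.

We use the multiscale partition of Solovej and Spitzer [9], which Frank and Larson [4] applied to Laplacians on Lipschitz domains. Since $b$ can be exponentially large, we build the partition from Ehrenpreis–Hörmander cutoffs [5, §1.3–1.4] of order about $\kappa$. The depth is found by a Wiener–Hopf factorization.

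### 4.1. Wave Packets near the Boundary

Let $m=\lceil C_0\kappa\rceil$. By (2.3) we can choose $C_0$ so that $m\ge\max(d+4,\kappa)$ and
$$b\le(K/|\xi|)^m\text{ on }\Omega,\qquad b\le e^{m\mathsf t}\text{ where }\mathsf t\le\tfrac14,\qquad(1-b)_+\le m\mathsf t.\tag{4.1}$$
Convolve $1_{B_{3/4}}$ with rescalings of a fixed radial mollifier, of radii $1/10$ and $1/(20\sqrt{mi})$ for $1\le i\le m$. These radii sum to at most $1/5$. The result $\chi\in C_c^\infty(B_1)$ is radial, takes values in $[0,1]$, and equals $1$ on $B_{1/2}$. Putting one derivative on each factor gives
$$|\nabla\chi|\le C,\qquad|\partial_i^j\chi|\le(C\sqrt{mj})^j\quad(1\le j\le m).$$

Fix $0<\eta\le\frac12$. For $y\in G$, let $\delta(y)=\operatorname{dist}(y,G^c)$ and $\ell=\ell(y)=\eta\delta(y)$. Define
$$\varphi_y(x)=\frac{\chi(z)\sqrt{1+z\cdot\nabla\ell(y)}}{\ell^{d/2}\|\chi\|_2},\qquad z=\frac{x-y}{\ell},\qquad\psi_{y,\xi}=\varphi_ye_\xi,$$
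with $\nabla\ell=0$ on the null set where it is undefined. Then $\|\varphi_y\|_2=1$.

For $x\in G$, each $z\in B_1$ comes from exactly one $y\in G$, by the contraction principle. The Jacobian of $y\mapsto z$ is $\ell^{-d}(1+z\cdot\nabla\ell)$. Hence $\int_G\varphi_y^2\,dy=1_G$, and the packets $\psi_{y,\xi}$ resolve the identity on $L^2(G)$. Setting $\varrho(y)=\int\langle\psi_{y,\xi},F\psi_{y,\xi}\rangle\,d\xi$, we get
$$\Delta=\int_G(\varrho-\varrho_0),\qquad\int_{\{0<\delta<t\}}\varrho\le\operatorname{Tr}(1_{\{0<\delta<2t\}}F).\tag{4.2}$$
Let $Z$ be a random vector with density $|\hat\varphi_y|^2$. By Leibniz's rule and Plancherel's theorem,
$$\mathbb E|Z|^2\le C\ell^{-2},\qquad\mathbb E|Z|^{2j}\le(Cmj/\ell^2)^j\quad(1\le j\le m).\tag{4.3}$$
Let $P=1_{(1,\infty)}(T)$ and $Q=1_G-P$.

For the rest of this subsection, assume $\kappa\to\infty$, $\kappa/R\to0$ and $g\to g_\infty$. Call $x_0\in\partial D$ *regular* if $\partial D$ has a tangent plane there. Almost every boundary point is regular.

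**Lemma 4.1.** *Let $\Psi\ge0$ be a sequence of measurable functions with $\liminf\Psi(Rx_0+\kappa z)\ge\Psi_\infty(x_0,z\cdot\nu)$ for all regular $x_0$ and all $z$. Then*
$$\liminf\frac1{\kappa R^{d-1}}\int\Psi\ge\int_{\partial D}\int_{\mathbb R}\Psi_\infty(x_0,t)\,dt\,dS.$$
*The reversed statement, with $\limsup$, holds if the $\Psi$ are uniformly bounded and supported within $O(\kappa)$ of $\partial G$.*

*Proof.* Use a continuous partition of unity subordinate to graph charts of $\partial D$. In a chart with inward vertical direction $e$, substitute $y=Rx_0+\kappa te$. Then $dy=\kappa R^{d-1}(e\cdot\nu)\,dt\,dS$, and Fatou's lemma applies. ∎

**Lemma 4.2.** *Fix a regular point $x_0$, a vector $z$ with $z\cdot\nu>0$, and $\xi$ with $g_\infty(\xi)<0$. Put $\psi=\psi_{Rx_0+\kappa z,\xi}$ and $\tau=\tau_\nu[g_\infty](\xi)$.*

(a) *If $(1+\eta)z\cdot\nu<\tau$, then $\|Q\psi\|\to0$.*

(b) *If $(1-\eta)z\cdot\nu>\tau$ and $\int b\le e^{C_*\kappa}$ for a constant $C_*$, then $\langle\psi,F\psi\rangle\to0$.*

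*Proof.* Choose coordinates with $x_0=0$ and $\nu$ along the positive $x_1$-axis. Let $\Lambda\le\kappa$ tend to infinity so slowly that, within $B_{\Lambda\kappa}$, the set $G$ agrees with $\{x_1>0\}$ outside a slab $|x_1|\le o(\kappa)$. On the support of $\psi$,
$$(1-\eta)z_1-o(1)\le x_1/\kappa\le(1+\eta)z_1+o(1).$$
The cutoff $\tilde\chi=\chi(\cdot/\Lambda\kappa)$ eventually equals $1$ there.

*A weighted bound.* For fixed $0\le h\in C_c^\infty(\mathbb R^d)$ and $p\in\{2,\infty\}$, we claim that uniformly in $u$,
$$\|e^{\kappa h/2}\widehat{\tilde\chi u}\|_p\le e^{o(\kappa)}\|e^{\kappa h/2}\hat u\|_2 .\tag{4.4}$$
Indeed, $|h(\zeta)-h(\zeta-w)|\le C_h\min(|w|,1)$ and
$$|\hat{\tilde\chi}(w)|\le C(\Lambda\kappa)^d\min\big(1,C/(\Lambda|w|)\big)^m.$$
Splitting at $|w|=\Lambda^{-1/2}$ shows that $e^{C_h\kappa\min(|w|,1)}\hat{\tilde\chi}(w)$ has $L^1$ and $L^2$ norms at most $e^{o(\kappa)}$. Young's inequality gives (4.4).

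*Factorization.* Suppose also that $h$ vanishes near $\xi$. Write $\zeta=(\zeta_1,\zeta')$. The function
$$H(\zeta)=\frac1{\pi i}\int\frac{h(t,\zeta')}{\zeta_1-t}\,dt$$
is bounded and holomorphic in $\operatorname{Im}\zeta_1<0$, and its boundary values have real part $h$. Let $\mathcal O$ be the Fourier multiplier $e^{-\kappa H/2}$, whose modulus is $e^{-\kappa h/2}\le1$. By the Paley–Wiener theorem, both $\mathcal O$ and $\mathcal O^{-1}$ preserve support in every half-space $\{x_1\ge t\}$.

Near $\xi$ the multiplier equals $e^{-2\pi i\kappa\Theta}$, where
$$\Theta(\zeta)=-\frac1{4\pi^2}\int\frac{h(t,\zeta')}{\zeta_1-t}\,dt$$
is smooth and real, and $\partial_1\Theta(\xi)=\tau_\nu[h](\xi)$. Define $\psi^*$ by
$$\widehat{\psi^*}(\zeta)=e^{2\pi i\kappa[\Theta(\xi)+\nabla\Theta(\xi)\cdot(\zeta-\xi)]}\hat\psi(\zeta).$$
Up to a phase, $\psi^*$ is a translate of $\psi$, moved by $-\kappa\tau_\nu[h](\xi)$ in the $x_1$-direction. By (4.3), $\kappa|Z|^2\to0$ in probability. Taylor's formula therefore gives
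$$\|\mathcal O\psi^*-\psi\|\to0,\qquad\|\mathcal O^*\psi-\psi^*\|\to0 .$$

(a) Approximating $(g_\infty)_+$ from below, choose nonnegative $h,h'\in C_c^\infty(\{g_\infty>0\}\setminus\{0\})$ and $c'>0$ with
$$h'<g_\infty\text{ on }\operatorname{supp}h',\qquad h'\ge h+c'\text{ on }\operatorname{supp}h,\qquad\tau_\nu[h](\xi)>(1+\eta)z_1.$$
Eventually $e^{\kappa h'}\le1+b$. If $u\in\operatorname{Ran}Q$ is a unit vector, then $\int b|\hat u|^2\le1$, so $\int e^{\kappa h'}|\hat u|^2\le2$. Since $e^{\kappa h}\le1+e^{-c'\kappa}e^{\kappa h'}$, estimate (4.4) for $h'$ gives $\|\mathcal O^{-1}\tilde\chi u\|\le1+o(1)$.

The function $\mathcal O^{-1}\tilde\chi u$ is supported in $\{x_1\ge-o(\kappa)\}$, where $\psi^*$ eventually vanishes. Thus, uniformly in $u$,
$$\langle u,\psi\rangle=\langle\mathcal O^{-1}\tilde\chi u,\ \mathcal O^*\psi-\psi^*\rangle\to0.$$

(b) Choose $\rho>0$ and $0\le h\in C_c^\infty$, vanishing near $\xi$, with
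$$h>g_\infty\text{ off }B_\rho,\qquad h\ge C_*+1\text{ on }B_\rho,\qquad\tau_\nu[h](\xi)<(1-\eta)z_1.$$
To do so, approximate $(g_\infty)_+$ from above off $B_\rho$ and add a bump of fixed height near the origin. The bump changes $\tau_\nu[h](\xi)$ by $O(\rho)$. By (2.3), $\int be^{-\kappa h}\le e^{-c'\kappa}$ eventually, for some $c'>0$.

Now $\psi^*$ is supported in $\{x_1\ge c''\kappa\}$ for some $c''>0$. Hence $u=\tilde\chi\,\mathcal O\psi^*$ lies in $L^2(G)$, and $\|u-\psi\|\to0$. By (4.4) with $p=\infty$,
$$\langle u,Tu\rangle\le e^{o(\kappa)}\int be^{-\kappa h}\to0.$$
Since $0\le F\le1$ and $F\le T$, the claim follows. ∎

### 4.2. The Lower Bound

Let $p(\xi)$ and $q(\xi)$ be the sums of $|\hat u(\xi)|^2$ over orthonormal bases of $\operatorname{Ran}P$ and $\operatorname{Ran}Q$. Then $p+q=|G|$ and $\operatorname{Tr}F=\int(p+bq)$. Therefore
$$\Delta=\int p\,(1-b)_++\int q\,(b-1)_+ .\tag{4.5}$$

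*Proof of the lower bound in Proposition 3.1(c).* Let $Y$ be the Fourier multiplier $\sqrt{(1-b)_+}$. By (4.5),
$$\Delta\ge\|PY\|_{HS}^2\ge\int_G\int\|PY\psi_{y,\xi}\|^2\,d\xi\,dy.$$
In the situation of Lemma 4.2(a), $b\to0$ uniformly near $\xi$. Hence $Y\psi-\psi\to0$ and $\|PY\psi\|\to1$. Fatou's lemma and Lemma 4.1 give
$$\liminf\frac{\Delta}{\kappa R^{d-1}}\ge\frac{\mathcal S(g_\infty)}{1+\eta}.$$
Let $\eta\to0$. ∎

This argument, including Lemma 4.2(a), uses only two facts about $b$: that $e^{\kappa h'}\le1+b$, and that $b\to0$ locally uniformly on $\{g_\infty<0\}$. We may therefore run it with a smaller parameter $\kappa'$ in place of $\kappa$, keeping $b$ unchanged. Thus, if $g\to g_\infty$,
$$\kappa'\le\kappa,\quad\kappa'\to\infty,\quad\kappa'/R\to0\quad\Longrightarrow\quad\liminf\frac{\Delta}{\kappa'R^{d-1}}>0.\tag{4.6}$$

*Proof of Proposition 3.1(a).* We first show that $\Delta\ge cR^{d-1}$. Let $\Pi_1$ and $\Pi_2$ be the Fourier projections onto $B_{1/4}$ and $B_{2K}^c$, where $b\ge1+c$ and $b\le1-c$ respectively. By (4.5) and $1_G=P+Q$,
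$$\Delta\ge c\big(\|P\Pi_2\|_{HS}^2+\|\Pi_1Q\|_{HS}^2\big)\ge c\|\Pi_11_G\Pi_2\|_{HS}^2\ge cR^d\int_{|w|>\rho}|\hat1_D|^2,$$
where $\rho=3KR$. The quantity
$$\|1_D-1_D(\cdot+(h,0,\dots,0))\|_2^2=4\int\sin^2(\pi hw_1)|\hat1_D|^2$$
is at most $Ch$, and it is at least $ch$ for $0<h\le1$. Taking $h=1/(2\rho)$ gives $\int_{|w|\le\rho}w_1^2|\hat1_D|^2\le C\rho$. Consequently $ch\le Ch^2\rho+4\int_{|w|>\rho}|\hat1_D|^2$. Taking $h$ to be a small multiple of $1/\rho$ bounds the last integral below by $c/\rho$. This proves $\Delta\ge cR^{d-1}$.

Suppose now that $\gamma=\Delta/(\min(\kappa,R)R^{d-1})\to0$ along a sequence. We may assume $g\to g_\infty$. By the first step, $\min(\kappa,R)\ge c/\gamma$. Then $\kappa'=\sqrt\gamma\min(\kappa,R)$ contradicts (4.6). ∎

### 4.3. The Upper Bound

**Lemma 4.3.** *There is a constant $C_1$ such that $\varrho(y)\le\varrho_0+C(m/\ell)^2$ whenever $\ell(y)\ge C_1m$.*

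*Proof.* Let $\alpha=C_2m/\ell$. For a suitable $C_2$, (4.3) gives $\mathbb P(|Z|\ge r)\le(j\alpha^2/(emr^2))^j$ for $1\le j\le m$. Taking $j=\lfloor mr^2/\alpha^2\rfloor$ or $j=m$, we obtain
$$\mathbb P(|Z|\ge r)\le\begin{cases}e^{1-mr^2/\alpha^2},&r\le\alpha,\\ e^{-m}(\alpha/r)^{2m},&r\ge\alpha.\end{cases}\tag{4.7}$$
We take $C_1$ large, so that $\alpha$ is small.

First we suppress the low frequencies, where $b$ may be singular. Fix a mollifier $\phi$ supported in $B_{1/4}$, and set
$$w(\zeta)=|\hat\phi(\ell\zeta/m)|^2,\qquad\theta=\sum_{j=m}^{2m}\binom{2m}j(1-w)^jw^{2m-j}.$$
Then $0\le\theta\le1$, and
$$\theta\le4^m(1-w)^m\le(C|\zeta|/\alpha)^{2m},\qquad1-\theta\le4^mw^m\le(C\alpha/|\zeta|)^{2m}.$$
The inverse Fourier transform of $\theta$ is supported in $B_\ell$. For $\psi=\psi_{y,\xi}$, the function $u$ with $\hat u=\theta\hat\psi$ therefore lies in $L^2(G)$. Splitting at $|Z|=|\xi|/2$ gives $\|\psi-u\|\le(C\alpha/|\xi|)^m$ for $|\xi|\ge\frac12$. For these $\xi$,
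$$\langle\psi,F\psi\rangle\le\langle u,Tu\rangle+2\|\psi-u\|\le\mathbb E(\theta^2b)(\xi+Z)+2(C\alpha/|\xi|)^m .$$

Use this bound outside $\Omega'=\Omega+B_{\alpha^2}$, and use $\langle\psi,F\psi\rangle\le1$ inside. Since $\theta^2b\le\min(b,1)+\theta^2(b-1)_+$, we get $\varrho(y)-\varrho_0\le I_1+I_2+C\alpha^2$, where
$$I_1=\mathbb E\int_{\Omega'}(1-b)_+(\xi+Z)\,d\xi,\qquad I_2=\int_\Omega\theta^2(b-1)\,\mathbb P(|Z|\ge\alpha^2+\mathsf t)\,d\zeta .$$
Put $\rho=\alpha^2+|Z|$. By (2.3), (4.1) and (4.3),
$$I_1\le C\,\mathbb E[\rho\min(1,m\rho)]\le C(\alpha^2+m\mathbb E|Z|^2)\le C\alpha^2.$$
For $I_2$, put $r=\alpha^2+\mathsf t$ and use (4.1) and (4.7) on three regions.

- Where $r\le\alpha$, we have $b-1\le m\mathsf te^{m\mathsf t}$ and $r^2/\alpha^2\ge\mathsf t^2/\alpha^2+2\mathsf t$. The integrand is at most $Cm\mathsf te^{-m\mathsf t^2/\alpha^2}$.
- Where $r>\alpha$ and $\mathsf t\le\frac14$, the integrand is at most $mre^{-3m/4}(\alpha/r)^{2m}\le C\alpha^3r^{-2}$.
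- Where $\mathsf t>\frac14$, we have $\theta^2b\le\theta^{1/2}b\le(C/\alpha)^m$. The integrand is at most $(C\alpha)^m$.

Since $|\{\mathsf t\le h\}|\le Ch$, summation over dyadic shells in $\mathsf t$ shows that each region contributes $O(\alpha^2)$. ∎

**Lemma 4.4.** *If $E\subset G$ lies in a ball of radius $\kappa$, then $\operatorname{Tr}(1_EF)\le C\kappa^d$. Suppose also that $E$ lies in a slab of width $3\eta\kappa$ and that $\int b\le e^{C_*\kappa}$. Then, for small $\eta$ and $\kappa\ge\log(1/\eta)$,*
$$\operatorname{Tr}(1_EF)\le C\kappa^d/\log(1/\eta),$$
*with $C$ depending also on $C_*$.*

*Proof.* For finite-dimensional $V\subset L^2(E)$, use $F\le1$ on $V$ and $F\le T$ on its orthogonal complement. This gives
$$\operatorname{Tr}(1_EF)\le\dim V+\int b(\xi)\operatorname{dist}(1_Ee_\xi,V)^2d\xi.$$
Frequencies outside $\Omega$ contribute at most $C|E|$.

For the first claim, take polynomials of degree less than $\lceil Cm\rceil$. By (3.1), the pointwise error for $\xi\in\Omega$ is at most $(|\xi|/K)^m$. By (4.1), these frequencies also contribute at most $C|E|$.

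For the second claim, take products of polynomials of degree less than $\lceil C'\kappa\rceil$ along the slab and of degree less than $j=\lceil C'\kappa/\log(1/\eta)\rceil$ across it. For $\xi\in\Omega$, the two errors are at most $e^{-C'\kappa}$ and $(C\eta\log(1/\eta))^j\le e^{-C'\kappa/2}$. For large $C'$, the integral is again at most $C|E|\le C\eta\kappa^d$. ∎

*Proof of Proposition 3.1(b).* We have $|\{0<\delta<t\}|\le CtR^{d-1}$ for all $t$. So Lemma 4.3 gives, for $M\ge C/\eta$,
$$\int_{\{\delta>M\kappa\}}(\varrho-\varrho_0)\le\frac{C}{\eta^2M}\,\kappa R^{d-1}.\tag{4.8}$$
Take $\eta=\frac12$ and $M$ constant. The set $\{0<\delta\le2M\kappa\}$ is covered by $C(R/\kappa)^{d-1}$ balls of radius $\kappa$. Now apply (4.2) and Lemma 4.4. ∎

*Proof of the upper bound in Proposition 3.1(c).* Fix a small $\eta$ and a large $M$. The region $\delta>M\kappa$ is covered by (4.8).

For the region $\delta<\eta\kappa$, put $E=\{0<\delta<2\eta\kappa\}$ and write
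$$\operatorname{Tr}(1_EF)=|B_\kappa|^{-1}\int\operatorname{Tr}(1_{E\cap(y+B_\kappa)}F)\,dy.$$
When $y=Rx_0+\kappa z$ with $x_0$ regular, the set $E\cap(y+B_\kappa)$ eventually lies in a slab of width $3\eta\kappa$. By (4.2) and Lemmas 4.1 and 4.4, this region contributes at most $(C/\log(1/\eta)+o(1))\kappa R^{d-1}$.

In the region $\eta\kappa\le\delta\le M\kappa$ we have $\ell\ge\eta^2\kappa$. By (2.3) and (4.3), for a large $M'=M'(\eta)$,
$$\int_{|\xi|>2M'}\langle\psi_{y,\xi},F\psi_{y,\xi}\rangle\,d\xi\le\int_{|\zeta|>M'}b+\mathbb P(|Z|>M')\int b\to0$$
uniformly in $y$. So $\varrho$ is uniformly bounded there. Also $\varrho_0\to|\{g_\infty>0\}|$. By Lemma 4.2(b), at points $Rx_0+\kappa z$ of this region with $x_0$ regular,
$$\limsup(\varrho-\varrho_0)_+\le\big|\{\xi:\ g_\infty(\xi)<0,\ \tau_\nu[g_\infty](\xi)\ge(1-\eta)z\cdot\nu\}\big|.$$
Applying Lemma 4.1 and adding the three regions, we obtain
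$$\limsup\frac\Delta{\kappa R^{d-1}}\le\frac{\mathcal S(g_\infty)}{1-\eta}+\frac C{\log(1/\eta)}+\frac C{\eta^2M}.$$
Let $M\to\infty$ and then $\eta\to0$. ∎

## 5. Examples

Let $\omega_d$ be the volume of the unit ball, with $\omega_0=1$. For radial $s$ we have $W=\omega_d|D|(r_\epsilon/\sigma)^d$, and integration along lines parallel to $\nu$ gives
$$S=\frac{|\partial D|\,\sigma^{1-d}}{2\pi^2}\int_{|\zeta|<r_\epsilon}\frac{\sqrt{r_\epsilon^2-|\zeta'|^2}}{r_\epsilon^2-|\zeta|^2}\log\frac{s(\zeta)}{s_\epsilon}\,d\zeta .$$

**Example 1: Gaussian covariance.** For $f=e^{-|x|^2}$ we have $k(r)=2\pi^2r^2$ and $\pi^2r_\epsilon^2\sim2L$. So $\underline N^\epsilon\sim W$ exactly when $\sigma^2L\to0$. If also $\epsilon\to0$, then
$$\underline N^\epsilon=\omega_d|D|\,\sigma^{-d}r_\epsilon^d+\Big(\frac{2\omega_{d-1}}{d+1}+o(1)\Big)|\partial D|\,\sigma^{1-d}r_\epsilon^{d+1}.$$
If $\sigma^2L\asymp1$, then both $W$ and the excess have order $\sigma^{-2d}$. If $\sigma^2L\to\infty$, then
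$$\underline N^\epsilon\sim\frac1{d!}\Big(\frac{2L}{\log(\sigma^2L)}\Big)^d,$$
independently of $D$.

**Example 2: Matérn covariance.** Let $s\propto(1+4\pi^2|\xi|^2)^{-\gamma-d/2}$ with $\gamma>0$. The case $\gamma=\frac12$ is $f=e^{-|x|}$. Here $\kappa\asymp1$ and $r_\epsilon\asymp\epsilon^{-1/\gamma}$, so for all $\sigma$ and $\epsilon$,
$$\underline N^\epsilon-W\asymp(\sigma\epsilon^{1/\gamma})^{1-d},\qquad W\asymp(\sigma\epsilon^{1/\gamma})^{-d}.$$
Since $f\in H^p$ whenever $2\gamma>p-d/2$, neither exponent in Theorem 3.2(1) can be improved.

**Example 3: exponential and stretched exponential spectra.** Let $s\propto e^{-|\xi|^\beta}$ with $\beta>0$. Then $\kappa/R\asymp\sigma L^{1-1/\beta}$. Hence the Szegő law holds as $\sigma\to0$, uniformly in $\epsilon$, if and only if $\beta\le1$. For $\beta<1$, the two-term formula holds as $\epsilon\to0$ even with $\sigma$ fixed. For $\beta=1$, the covariance is analytic and $W\asymp\sigma^{-d}L^d$, so Theorem 3.2(2) is sharp.
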